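\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\CN}{\mathcal{CN}_m}

\begin{document}
\title{Roy's Largest Root for Rician Signals in Colored Noise:
Conditional Lower Bounds on the Cost of the Exact C.D.F.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roy's largest root test detects a signal in complex Gaussian noise of unknown
covariance from $p$ primary and $n$ noise-only samples of dimension
$m\le\min(n,p)$. For a non-random signal of rank one, Dharmawansa, Atapattu,
Evans and Debbah expressed the cumulative distribution function (c.d.f.) of the
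statistic through a determinant of order $\alpha+1$, where $\alpha=n-m$. We ask
how far such formulas extend to signals that also have a Gaussian component.
Cost is measured in terms of the input length $L$, which includes the number of
bits of accuracy. When the mean and the common covariance of the Gaussian
component are unrestricted, evaluating the c.d.f.\ is \#P-hard. It can be done in
time $L^{O(\alpha^2+1)}$, and under the exponential time hypothesis it cannot be
done in time $f(\alpha)L^{o(\alpha^2)}$ for any computable $f$. Under that
hypothesis, therefore, no determinant whose order depends only on $n-m$ and whose
entries are efficiently computable represents the c.d.f. We also consider a mean
of rank at most one with a Gaussian component of rank at most $r$ that changes
from sample to sample. For fixed $\alpha$ and $r$, evaluation then takes
polynomial time if $\alpha r\le1$ and is \#P-hard otherwise. The lower bounds are
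worst-case statements about high precision evaluation.
\end{abstract}

\section{Introduction}
When the noise covariance is unknown, a receiver can whiten its $p$ primary
samples with an estimate formed from $n$ noise-only samples. Roy's test compares
the leading eigenvalue of the resulting $m\times m$ $F$-matrix with a threshold
\cite{JN}. Its receiver operating characteristic is determined by the cumulative
distribution function (c.d.f.) of that eigenvalue, and much work has gone into
exact expressions for this function.

Dharmawansa, Atapattu, Evans and Debbah \cite{DAED} treated a non-random signal
of rank one. Their c.d.f.\ is a determinant of order $\alpha+1$, where
$\alpha=n-m$, and they stress that this order is independent of the individual
sizes of $m$ and $n$. They leave signals of higher rank open. Chamain
\emph{et al.} \cite{CDAT} had found a formula of the same kind for a Gaussian
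signal of rank one. If the signal is purely non-random, or purely Gaussian with a
fixed covariance, then higher rank is no serious obstacle: the densities of James
\cite{James} and the determinantal form of hypergeometric functions \cite{GR}
lead to determinants of order $m$ (see \cite{DAES} for the non-random case).
Zonal polynomial series \cite{SH} and Pfaffian algorithms for the real null
distribution \cite{BP,Chiani} are also available. Much less is known for Rician
signals, which have both components. For related Wishart models, exact extreme
eigenvalue distributions were obtained in \cite{DM} for a mean of rank one and
special dimensions.

We show that the difficulty in the Rician case is intrinsic. Let $L$ be the length
of the input, including the number of bits of accuracy requested.
\begin{itemize}
\item Suppose that the mean is arbitrary and that the Gaussian component has an
arbitrary covariance, common to all samples. The c.d.f.\ can be evaluated in time
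$L^{O(\alpha^2+1)}$ (Theorem~\ref{thup}). The problem is \#P-hard, and under the
exponential time hypothesis (ETH) the exponent cannot be lowered to
$o(\alpha^2)$, even if the Gaussian component is weak (Theorem~\ref{thlow}). This
is our main result.
\item Suppose that the mean has rank at most one, as in \cite{DAED}, and that the
Gaussian component has rank at most $r$ but may change from sample to sample. For
fixed $\alpha$ and $r$, the problem is solvable in polynomial time if
$\alpha r\le1$ and is \#P-hard otherwise (Theorem~\ref{thdich}). In particular,
one source with a time-varying steering vector makes it \#P-hard at $n=m+2$.
\end{itemize}

The first model involves three Hermitian matrices, which in general cannot be
diagonalized together. We show that its c.d.f.\ encodes the expected determinant
of an arbitrary noncommutative formula in two Gaussian matrices of order $\alpha$.
A polynomial weight pins the spectrum of the first matrix. Its spectral
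projections then address the entries of the second, and these supply about
$\alpha^2/2$ independent variables, enough to count cliques of that size in a
graph.

We are not aware of an earlier complexity lower bound for the distribution of
Roy's root. The closest results known to us are the hardness of the permanent
\cite{Val}, of mixed discriminants of rank-two matrices \cite{Gur}, and of
integrating polynomials over a simplex \cite{BBDKV}. The case $\alpha=1$, $r=2$ of
Theorem~\ref{thdich} is essentially the result of Gurvits \cite{Gur}. Several of
our tools are standard: shifting a Wishart integral \cite{DM}, the duality between
the order of a random matrix and the power of its determinant \cite{BH,Des}, the
conversion of formulas into determinants \cite{Hig,Val2}, mixed characteristic
polynomials \cite{MSS}, and the expression of a permanent through a squared
determinant \cite{GG}. We prove the forms that we need.

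Section II states the model and the computational problem. Section III gives an
exact expression for the c.d.f., Section IV contains the lower bounds, and
Section V concludes. The longer proofs are in the appendices.

\emph{Notation}: We write $\jj=\sqrt{-1}$ and $\etr(\cdot)=e^{\tr(\cdot)}$, and
$\tr(A)^q$ is the trace of $A^q$. The symbols $(\cdot)^H$, $\otimes$ and $\oplus$
denote the Hermitian transpose, the Kronecker product and the direct sum. The
positive semidefinite order is $\preceq$, and $E_{il}$ is a matrix unit. The
circular complex Gaussian law on $\mathbb{C}^m$ is $\CN(\mu,\Sigma)$. A GUE matrix
is a centered Hermitian Gaussian matrix $H$ with
$\E\{H_{ab}H_{cd}\}=\delta_{ad}\delta_{bc}$. A matrix is \emph{rational} if its
entries lie in $\mathbb{Q}+\jj\mathbb{Q}$.

\section{Detection Problem Formulation}
The primary and noise-only samples are independent, with
\begin{align}
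x_i\sim\CN(\mu_i,\Sigma+J_i),\quad 1\le i\le p,\qquad
z_l\sim\CN(0,\Sigma),\quad 1\le l\le n.
\end{align}
Here $\Sigma\succ0$, $J_i\succeq0$ and $n,p\ge m$. The matrix
$M=(\mu_1\ \cdots\ \mu_p)$ is the non-random part of the signal, and $J_i$ is the
covariance of its Gaussian part. With $R=\sum_i x_ix_i^H$ and
$S=\sum_l z_lz_l^H$, put
\begin{align}
F(t)=\Pr\{\lambda_{\max}(S^{-1}R)\le t\}.
\end{align}
Then $1-F(t)$ is the detection probability at threshold $t$. If $M=0$ and the
$J_i$ describe interference absent from the noise-only samples, it is the false
alarm probability. The model of \cite{DAED} has $J_i=0$ and $M=as^T$ for vectors
$a$ and $s$.

\begin{de}
An instance consists of $m,n,p$ and an accuracy $\kappa$, written in unary, and of
rational $t>0$, $\Sigma$, $M$, $J_1,\dots,J_p$, written in binary. Its length is
$L$. The task is to output $F(t)$ with absolute error at most $2^{-\kappa}$. The
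\emph{stationary problem} has $J_1=\dots=J_p=J$. The \emph{time-varying problem}
$\mathrm{TV}(\alpha,r)$ has $n-m=\alpha$, $M=as^T$ and
$\operatorname{rank}J_i\le r$ for all $i$.
\end{de}

Hardness refers to polynomial-time Turing reductions. ETH asserts that for some
$c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$ \cite{IP}. We
use two results from complexity theory.
\begin{enumerate}
\item[(C1)] Computing the permanent of a $0/1$ matrix is \#P-hard \cite{Val}. So
is counting the $k$-cliques of a graph when $k$ is part of the input, because
matchings are cliques in the complement of the line graph.
\item[(C2)] Under ETH, there is no computable $f$ for which the existence of a
$k$-clique in a graph on $\nu$ vertices can be decided in time $f(k)\nu^{o(k)}$
\cite{CHKX}.
\end{enumerate}

\section{C.D.F. of the Maximum Eigenvalue}
\subsection{Preliminaries}
Apart from an elementary factor, $F(t)$ is a moment of a random determinant. Set
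\begin{align}\label{tilt}
A=t\Sigma,\quad \Gamma_i=\Sigma+J_i,\quad
B_i=(A^{-1}+\Gamma_i^{-1})^{-1},\quad v_i=A(A+\Gamma_i)^{-1}\mu_i.
\end{align}

\begin{lem}\label{lmom}
Let $Z$ have $m$ columns with law $\CN(0,A)$ and let $Y$ have columns
$y_i\sim\CN(v_i,B_i)$, $1\le i\le p$, all independent. With
$D=\E\{{\det}^\alpha[ZZ^H+YY^H]\}$,
\begin{align}\label{cdf}
F(t)=\frac{D}{{\det}^\alpha[A]}\prod_{l=0}^{m-1}\frac{l!}{(\alpha+l)!}
\prod_{i=1}^p\frac{\det[A]}{\det[A+\Gamma_i]}\,
e^{-\mu_i^H(A+\Gamma_i)^{-1}\mu_i}.
\end{align}
\end{lem}
\begin{IEEEproof}
Given $R$, integrate the Wishart density of $tS$ over $\{R+W:W\succeq0\}$. The
density of $ZZ^H$ is proportional to $\etr(-A^{-1}W)$, so
\begin{align*}
\Pr\{tS\succeq R\mid R\}=\frac{\etr(-A^{-1}R)}{{\det}^\alpha[A]}
\prod_{l=0}^{m-1}\frac{l!}{(\alpha+l)!}\;\E_Z\{{\det}^\alpha[R+ZZ^H]\}.
\end{align*}
The density of $x_i$ multiplied by $e^{-x_i^HA^{-1}x_i}$ equals the density of
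$y_i$ multiplied by the $i$th factor of the last product in (\ref{cdf}).
\end{IEEEproof}

Let $\Lambda$ be a power series without constant term in the entries of an
$m\times m$ matrix $T$. Define
\begin{align}
\langle\Lambda\rangle=e^{\Lambda(T)}\,{\det}^\alpha[W]\Big|_{W=0},
\qquad T_{li}=\frac{\partial}{\partial W_{il}}.
\end{align}
Only the terms of degree $m\alpha$ in $e^\Lambda$ contribute. If
$\Lambda(T)=\ln\E\{\etr(TW)\}$ for a random matrix $W$, then Taylor's formula
gives $\langle\Lambda\rangle=\E\{{\det}^\alpha[W]\}$. The moment generating
function of a Gaussian quadratic form therefore yields
\begin{align}\label{cum}
D=\Big\langle\sum_{q\ge1}\Big(\frac mq\tr(TA)^q+\sum_{i=1}^p
\Big[\frac1q\tr(TB_i)^q+\tr\big((TB_i)^{q-1}Tv_iv_i^H\big)\Big]\Big)\Big\rangle.
\end{align}
For arbitrary complex $m\times m$ matrices $A,B,C$, define the polynomial
\begin{align}\label{Dup}
D_{u,p}(A,B,C)=\Big\langle\sum_{q\ge1}\Big(\frac uq\tr(TA)^q+\frac pq\tr(TB)^q
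+\tr\big((TB)^{q-1}TC\big)\Big)\Big\rangle.
\end{align}
In the stationary problem, $D=D_{m,p}(A,B,VV^H)$, where $B=B_i$ and
$V=(v_1\ \cdots\ v_p)$. Replacing the first subscript by a positive integer $u$
amounts to giving $Z$ exactly $u$ columns.

We next exchange the roles of $m$ and $\alpha$. Let $\mathcal W$ be a matrix of
$(m\alpha)^2$ variables $\mathcal W_{ia,lb}$, with $i,l\le m$ and $a,b\le\alpha$,
and let $\partial_{ia,lb}$ be the corresponding derivatives. Since
${\det}^\alpha[W]=\det[W\otimes I_\alpha]$,
\begin{align}\label{lift}
\langle\Lambda\rangle=e^{\Lambda(T)}\det[\mathcal W]\Big|_{\mathcal W=0},
\qquad T_{li}=\sum_a\partial_{ia,la}.
\end{align}
Let $N(A)$ be the $\alpha\times\alpha$ matrix whose $(a,b)$ entry is
$\sum_{i,l}A_{il}\partial_{ia,lb}$, the derivative in the direction
$A\otimes E_{ab}$. We write $\equiv$ between two constant coefficient operators if
their difference annihilates $\det[\mathcal W]$. Such operators commute, so
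$\equiv$ is preserved by sums, products and exponentials.

\begin{lem}\label{ldual}
For any complex $m\times m$ matrices $A_1,\dots,A_q$,
\begin{align*}
\tr(A_1T\cdots A_qT)\equiv(-1)^{q-1}\tr\big(N(A_1)\cdots N(A_q)\big).
\end{align*}
\end{lem}
\begin{IEEEproof}
With subscripts taken modulo $q$, the left side is
$\sum\prod_{s}(A_s)_{i_sl_s}\partial_{i_{s+1}a_s,\,l_sa_s}$. A mixed partial
derivative of a determinant is alternating in its row indices. Shifting the row
indices cyclically thus gives
$(-1)^{q-1}\sum\prod_s(A_s)_{i_sl_s}\partial_{i_sa_{s-1},\,l_sa_s}$, which is the
right side.
\end{IEEEproof}

\subsection{An Exact Expression in the Stationary Case}
\begin{thm}\label{thup}
Let $U_1,U_2,U_3$ be $\alpha\times\alpha$ matrices of variables, and let
$\nabla_s$ have entries $\partial/\partial(U_s)_{ab}$. In the stationary problem,
$F(t)$ is given by (\ref{cdf}) with
\begin{align}\label{exact}
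D={}&{\det}^m[I+\nabla_1]\,{\det}^p[I+\nabla_2]\,
\etr\big((I+\nabla_2)^{-1}\nabla_3\big)\nonumber\\
&\times\det[A\otimes U_1+B\otimes U_2+VV^H\otimes U_3]\Big|_{U_1=U_2=U_3=0},
\end{align}
where $D=1$ if $\alpha=0$. The stationary problem can be solved in time
$L^{O(\alpha^2+1)}$.
\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{ldual} to each term of (\ref{Dup}) and sum over $q$ to obtain
(\ref{exact}). The last determinant has degree at most $m\alpha$ in $3\alpha^2$
variables, so its coefficients follow by interpolation from
$(m\alpha+1)^{3\alpha^2}$ numerical determinants. The operator need only be
expanded to degree $m\alpha$, which involves at most that many monomials. This
gives the rational number $D$ exactly, within the stated time. The remaining
factor in (\ref{cdf}) can be evaluated to the required precision in polynomial
time.
\end{IEEEproof}

\section{Limits of Exact Evaluation}
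\subsection{Stationary Signals}
In the formula of \cite{DAED}, $\alpha$ controls only the order of a determinant,
whereas in Theorem~\ref{thup} it appears in the exponent. The next theorem shows
that, under ETH, this is unavoidable and the order $\alpha^2$ is optimal.

\begin{thm}\label{thlow}
Fix a rational $\delta>0$ and a positive rational threshold $t=t(m,n)$ computable
in time polynomial in $n$. Restrict the stationary problem to this threshold, to
$p=m$, and to $0\preceq J\preceq\delta\Sigma$, with no restriction on the ranks of
$M$ and $J$.
\begin{enumerate}
\item[(a)] The problem is \#P-hard when $\alpha$ is part of the input.
\item[(b)] Under ETH, it cannot be solved in time $f(\alpha)L^{o(\alpha^2)}$ for
any computable function $f$.
\end{enumerate}
\end{thm}

The proof passes through the two-matrix integral
\begin{align}
\mathcal Z_\alpha(C,P,Q)=\E\{\det[C\otimes I_\alpha+P\otimes H+Q\otimes K]\},
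\end{align}
where $H$ and $K$ are independent GUE matrices of order $\alpha$, and $C,P,Q$ are
arbitrary square matrices of equal order.

\begin{pro}\label{por}
Given $\alpha\ge1$ and rational $C,P,Q$, the number $\mathcal Z_\alpha(C,P,Q)$ can
be computed exactly, in time polynomial in $\alpha$ and the length of $(C,P,Q)$,
with an oracle for the problem in Theorem~\ref{thlow}. Every query has
$n-m=\alpha$.
\end{pro}
\begin{IEEEproof}
See Appendix~\ref{appa}.
\end{IEEEproof}

\begin{pro}\label{pcl}
Let a graph on $\nu$ vertices have $c_k$ cliques of size $k$, where
$2\le k\le\nu$, and put $\alpha=\lceil\sqrt{2k}\,\rceil+2$. In time $\nu^{O(1)}$
one can construct rational $C,P,Q$ such that
\begin{align}\label{clique}
\mathcal Z_\alpha(C,P,Q)=k!\,c_k\prod_{l=1}^{\alpha-1}l!.
\end{align}
\end{pro}
\begin{IEEEproof}
See Appendix~\ref{appb}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thlow}]
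The two propositions compute $c_k$ in time $\nu^{O(1)}$ from queries with
$L=\nu^{O(1)}$ and $\alpha^2=O(k)$. The implied constants do not depend on $k$.
Part (a) follows from (C1). An algorithm as in (b) would count $k$-cliques in time
$f_1(k)\nu^{o(k)}$ with $f_1$ computable, contrary to (C2).
\end{IEEEproof}

\begin{cor}\label{cform}
Assume ETH, and let $f$ be computable. In the stationary problem, $F(t)$ cannot be
written as a determinant of order at most $f(\alpha)L^{O(1)}$ whose entries can be
evaluated within $2^{-\kappa}$ in time $f(\alpha)L^{O(1)}$. Nor can it be written
as a sum of such determinants over $o(\alpha^2)$ nested indices, each running over
an explicit range of length $L^{O(1)}$.
\end{cor}
\begin{IEEEproof}
The running time for an entry bounds the logarithm of its modulus. Hence
$f_1(\alpha)L^{O(1)}$ bits of each entry, with $f_1$ computable, suffice to
evaluate the sum within $2^{-\kappa}$. This would contradict
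Theorem~\ref{thlow}(b).
\end{IEEEproof}

\begin{rk}
The hardness does not come from an extreme threshold. The null c.d.f.\ is a
polynomial in $t/(1+t)$ of degree at most $m(p+\alpha)$, and it is computable in
polynomial time \cite[Corollary 3]{DAED}. By Markov's inequality for derivatives
of polynomials, a grid search finds a threshold $t(m,n)$ whose false alarm
probability lies in any fixed open subinterval of $(0,1)$.
Theorem~\ref{thlow} applies to the detection probability at that threshold.
\end{rk}

\subsection{Time-Varying Signals}
We return to a mean of rank at most one and let the Gaussian component change
between samples. Hardness now appears at fixed $\alpha$.

\begin{thm}\label{thdich}
Fix integers $\alpha,r\ge0$. If $\alpha r\le1$, then $\mathrm{TV}(\alpha,r)$ can
be solved in polynomial time. If $\alpha r\ge2$, it is \#P-hard, even for $M=0$,
$\Sigma=I_m$ and $t=1$.
\end{thm}
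\begin{IEEEproof}
See Appendix~\ref{appc}.
\end{IEEEproof}

Thus the configuration $n=m$ remains tractable for every $r$. One additional
noise-only sample can be accommodated for $r=1$, while two additional samples
make even that case \#P-hard.

\section{Conclusion}
The determinant of order $n-m+1$ in \cite{DAED} has, under ETH, no efficiently
computable counterpart for general stationary Rician signals. For such signals the
best possible exponent in the cost of evaluation is quadratic in $n-m$. For a mean
of rank at most one and a time-varying Gaussian component of rank at most $r$, the
problem changes from polynomial time to \#P-hard between $(n-m)r=1$ and
$(n-m)r=2$.

These bounds are worst-case, and they count the number of correct bits. They do not
conflict with asymptotic approximations, or with simulation, which attains
absolute error $\varepsilon$ from $O(\varepsilon^{-2})$ draws. The reduction in
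Theorem~\ref{thlow} uses a mean of unbounded rank. We have not determined the cost
for a rank-one mean and a general constant $J$ as $n-m$ grows.

\appendices
\section{Proof of Proposition~\ref{por}}\label{appa}
\emph{Step 1: from the c.d.f.\ to $D_{m,m}$ at arbitrary rational matrices.}
Let $\mathcal V$ be the complex space of quadruples $\xi=(A,B,V,V')$ of
$m\times m$ matrices. Let $\mathcal V_0$ be the real subspace on which $A,B$ are
Hermitian and $V'=V^H$, so that $\mathcal V=\mathcal V_0+\jj\mathcal V_0$. The
function
\begin{align*}
\Pi(\xi)=D_{m,m}(A,B,VV')
\end{align*}
is a polynomial of degree at most $2m\alpha$. Its coefficients are integers, by
Wick's formula for the moment $D$.

Let $\xi_0\in\mathcal V_0$ correspond under (\ref{tilt}) to $\Sigma=I$,
$J=\delta I/2$ and $M=0$. Near $\xi_0$ the inverse of (\ref{tilt}) is
\begin{align*}
\Sigma=A/t,\qquad \Gamma=(B^{-1}-A^{-1})^{-1},\qquad J=\Gamma-\Sigma,\qquad
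M=(A+\Gamma)A^{-1}V.
\end{align*}
At $\xi_0$, both $A$ and $B$ are at least $\frac12\min(1,t)I$. Hence there is a
constant $c_\delta>0$ with the following property. Every rational point of
$\mathcal V_0$ within $c_\delta\min(1,t)^2$ of $\xi_0$ in operator norm gives a
valid instance with $0\preceq J\preceq\delta\Sigma$, $\|\Sigma-I\|\le1/2$ and
$\|M\|\le1$.

At such a point, the logarithm of the factor multiplying $D$ in (\ref{cdf}) is
polynomially bounded in absolute value. Moreover, if $d$ is a common denominator
of the entries of $\xi$, then $d^{2m\alpha}\Pi(\xi)$ is an integer. One query with
polynomially large $\kappa$, followed by rounding, therefore gives $\Pi(\xi)$
exactly.

Now let $A_*,B_*,C_*$ be any rational matrices, and write
\begin{align*}
(A_*,B_*,C_*,I)=\xi_0+\xi_1+\jj\xi_2
\end{align*}
with rational $\xi_1,\xi_2\in\mathcal V_0$. Recover the bivariate polynomial
$\Pi(\xi_0+s_1\xi_1+s_2\xi_2)$ from its values on a real rational grid of
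$(2m\alpha+1)^2$ points, small enough to stay in the above ball. The grid points
can be taken of polynomial bit length. The value at $(s_1,s_2)=(1,\jj)$ is
$D_{m,m}(A_*,B_*,C_*)$.

\emph{Step 2: increasing $u$ without changing $\alpha$.}
For every integer $h\ge0$,
\begin{align}\label{pad}
D_{m+h,m+h}(A\oplus0_h,\,B\oplus0_h,\,C\oplus I_h)=D_{m+h,m}(A,B,C).
\end{align}
Both sides are polynomials, so it suffices to consider $A,B\succ0$ and $C=VV^H$
with $V$ square. Taking $V\oplus I_h$ as the mean, the left side is the $\alpha$th
moment of
\begin{align*}
\det\begin{bmatrix}ZZ^H+YY^H+Y'Y'^H&Y'\\ Y'^H&I_h\end{bmatrix}=\det[ZZ^H+YY^H].
\end{align*}
Here $Z$ has $m+h$ columns with law $\CN(0,A)$, the $m\times m$ matrix $Y$ has mean
$V$ and column covariance $B$, and $Y'$ has $h$ columns with law $\CN(0,B)$. This
proves (\ref{pad}). Applying Step 1 in dimension $m+h$, we can compute
$D_{u,m}(A,B,C)$ for every polynomially bounded integer $u\ge m$.

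\emph{Step 3: extracting the quadratic terms.}
Let $C,P,Q$ have order $m$, put $A=P+\jj Q$, and consider
\begin{align*}
\varphi(\epsilon)=D_{\epsilon^{-2},m}(\epsilon A,\;\epsilon P,\;C-A/\epsilon).
\end{align*}
In (\ref{Dup}), the two terms $\pm\tr(TA)/\epsilon$ cancel. The terms of degree $q$
in $T$ are then polynomials in $\epsilon$ of degree at most $q$. Thus $\varphi$ is
a polynomial of degree at most $m\alpha$, and
\begin{align}
\varphi(0)&=\big\langle\tr(TC)+\tfrac12\tr(TA)^2-\tr(TPTA)\big\rangle\nonumber\\
&=\big\langle\tr(TC)-\tfrac12\tr(TP)^2-\tfrac12\tr(TQ)^2\big\rangle.\label{phi0}
\end{align}
Step 2 gives $\varphi(1/s)$ for $s=m,\dots,m+m\alpha$, and interpolation gives
$\varphi(0)$.

On the other hand, Taylor's formula and the Gaussian moment generating function
show that
\begin{align*}
\mathcal Z_\alpha(C,P,Q)=\exp\Big(\tr N(C)+\tfrac12\tr(N(P))^2
+\tfrac12\tr(N(Q))^2\Big)\det[\mathcal W]\Big|_{\mathcal W=0}.
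\end{align*}
By Lemma~\ref{ldual} and (\ref{lift}), this equals (\ref{phi0}). Each of the three
steps takes polynomial time and leaves $\alpha$ unchanged.
\hfill\IEEEQED

\section{Proof of Proposition~\ref{pcl}}\label{appb}
A \emph{formula} $g(H,K)$ is an expression built from rational constants and the
noncommuting symbols $H,K$ by additions and multiplications. Its size is the
number of leaves.

\begin{lem}\label{llin}
From a formula $g$ one can construct, in polynomial time, rational $C,P,Q$ such
that $\det[C\otimes I+P\otimes H+Q\otimes K]=\det[g(H,K)]$ for all square matrices
$H,K$ of equal order.
\end{lem}
\begin{IEEEproof}
Represent $g-1$ by an acyclic network. A leaf is an edge labeled by that leaf, a
sum is a parallel connection, and a product is a series connection. Number the
nodes $1,\dots,d$ in topological order, from source to sink. Let $\mathcal N$ be
the block matrix whose $(i,l)$ block is the sum of the labels of the edges from
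$i$ to $l$. It is strictly upper triangular and affine in $(H,K)$. The $(1,d)$
block of $(I-\mathcal N)^{-1}$ is the sum over all source-to-sink paths, namely
$g-I$. The matrix determinant lemma gives
$\det[I-\mathcal N+E_{d1}\otimes I]=\det[g]$.
\end{IEEEproof}

\begin{lem}\label{lrep}
Let $X$ be a standard real normal or a standard exponential variable. Given
positive integers $\nu$ and $d$, one can compute, in time polynomial in $\nu+d$, a
rational polynomial $\rho$ of degree at most $d$ such that
\begin{align*}
\E\{\rho(X)\pi(X)\}=\pi(1)+\dots+\pi(\nu)
\end{align*}
for every polynomial $\pi$ of degree at most $d$.
\end{lem}
\begin{IEEEproof}
The coefficients of $\rho$ solve a linear system with the positive definite matrix
$[\E\{X^{i+l}\}]_{i,l=0}^d$. The entries and the right side are integers of
polynomial bit length.
\end{IEEEproof}

\emph{Step 1: cliques as an expectation.}
Label the vertices $1,\dots,\nu$. Let $\chi(y,y')$ be the polynomial of degree less
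than $\nu$ in each variable that interpolates the adjacency matrix, including its
zero diagonal. Take $\rho$ from Lemma~\ref{lrep} for the exponential law with
$d=k\nu$, and set
\begin{align*}
\psi(y_1,\dots,y_k)=\prod_{i=1}^k\rho(y_i)\prod_{i<l}\chi(y_i,y_l).
\end{align*}
For independent standard exponential variables $y_i$, averaging one variable at a
time gives
\begin{align}\label{Epsi}
\E\{\psi(y_1,\dots,y_k)\}
=\sum_{v\in\{1,\dots,\nu\}^k}\ \prod_{i<l}\chi(v_i,v_l)=k!\,c_k.
\end{align}
Lemma~\ref{lrep} with a single node also supplies a polynomial $\eta$ such that
$\E\{\eta(X)\pi(X)\}=\pi(1)$ for exponential $X$ whenever $\deg\pi\le\deg\psi$.

\emph{Step 2: reading the variables from $K$.}
The variables $z_{ab}=|K_{ab}|^2$, $a<b$, are independent and standard
exponential. Since $\binom{\alpha-1}2\ge k$, we may choose $k$ distinct pairs
$(a_i,b_i)$ with $2\le a_i<b_i\le\alpha$. Let $\ell_1,\dots,\ell_\alpha$ be the
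Lagrange polynomials for the nodes $1,\dots,\alpha$. Put $e_a=\ell_a(H)$ and define
the formulas
\begin{align*}
w_a&=e_1Ke_aKe_1,\qquad w_{ab}=e_1Ke_aKe_bKe_aKe_1,\\
g_0&=1-e_1+e_1\,\psi(w_{a_1b_1},\dots,w_{a_kb_k})\prod_{a=2}^\alpha\eta(w_a).
\end{align*}
Here $\psi$ is kept in product form, with the factors in any fixed order, so $g_0$
has size $\nu^{O(1)}$.

At $H_0=\operatorname{diag}(1,\dots,\alpha)$ we have $e_a=E_{aa}$,
$w_a=z_{1a}E_{11}$ and $w_{ab}=z_{1a}z_{ab}E_{11}$. Thus $g_0(H_0,K)$ is diagonal,
its last $\alpha-1$ diagonal entries equal one, and
\begin{align*}
\det[g_0(H_0,K)]=\psi(z_{1a_1}z_{a_1b_1},\dots,z_{1a_k}z_{a_kb_k})
\prod_{a=2}^\alpha\eta(z_{1a}).
\end{align*}
Averaging over $z_{12},\dots,z_{1\alpha}$ removes the factors $\eta$ and sets these
variables to one. Writing $G(H)=\E_K\{\det[g_0(H,K)]\}$, we conclude from
(\ref{Epsi}) that $G(H_0)=k!\,c_k$.

\emph{Step 3: pinning the spectrum of $H$.}
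The law of $K$ is unitarily invariant, so $G$ is a symmetric polynomial in the
eigenvalues $h=(h_1,\dots,h_\alpha)$ of $H$. Its degree is at most
$d_0=\alpha\cdot\operatorname{size}(g_0)$. With respect to $\alpha$ independent
standard normal variables, the unordered GUE eigenvalues have density
$\Delta^2(h)/\prod_{l=1}^\alpha l!$, where $\Delta$ is the Vandermonde determinant.
Take $\phi$ from Lemma~\ref{lrep} for the normal law, with nodes $1,\dots,\alpha$
and $d=d_0+2\alpha$. Then
\begin{align*}
\E\{\det[\phi(H)g_0(H,K)]\}
=\frac1{\prod_{l=1}^\alpha l!}\sum_{h\in\{1,\dots,\alpha\}^\alpha}\Delta^2(h)G(h).
\end{align*}
Only the $\alpha!$ permutations of $(1,\dots,\alpha)$ contribute. Each has
$G(h)=G(H_0)$ and $|\Delta(h)|=\prod_{l=1}^{\alpha-1}l!$. The expectation therefore
equals the right side of (\ref{clique}). All degrees and coefficient lengths are
$\nu^{O(1)}$, so Lemma~\ref{llin} applied to $g=\phi(H)g_0$ completes the proof.
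\hfill\IEEEQED

\section{Proof of Theorem~\ref{thdich}}\label{appc}
In this appendix, $\partial_Q$ is the derivative with respect to the $m\times m$
matrix $W$ in the direction $Q$, and $\partial_{il}=\partial_{E_{il}}$.

\subsection{The Case $\alpha r\le1$}
By Lemma~\ref{lmom} it suffices to compute $D$. If $\alpha=0$ then $D=1$, and if
$r=0$ then Theorem~\ref{thup} applies.

Let $\alpha=r=1$, and write $J_i=\sigma_iu_iu_i^H$. By the Sherman--Morrison
formula, $B_i=\frac t{1+t}\Sigma+c_iu_iu_i^H$ with $c_i\ge0$, and $v_i$ is a linear
combination of $a$ and $u_i$. Completing a square gives
\begin{align*}
G_i:=\E\{y_iy_i^H\}=\tau_i\Sigma+\gamma_iaa^H+Q_i,\qquad
\tau_i,\gamma_i\ge0,\quad\operatorname{rank}Q_i\le1,
\end{align*}
with all terms rational. The second moments of the $m$ columns of $Z$ have the same
form, and we index them by $i=p+1,\dots,p+m$. Since
$\det[W+yy^H]=(1+\partial_{yy^H})\det[W]$, independence gives, as in \cite{MSS},
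\begin{align}\label{mcp}
D=\prod_{i=1}^{p+m}(1+\partial_{G_i})\det[W]\Big|_{W=0}.
\end{align}
Put $d_i=1+\tau_i\zeta+\gamma_i\eta$ for scalar variables $\zeta,\eta$. Because
$\partial_{Q_i}^2\det[W]=0$,
\begin{align*}
\Psi(\zeta,\eta,z,w)&:=\prod_i(d_i+\partial_{Q_i})\det[W]\Big|_{W=z\Sigma+waa^H}\\
&\phantom{:}=\Big(\prod_id_i\Big)\det\Big[z\Sigma+waa^H+\sum_iQ_i/d_i\Big].
\end{align*}
This is a polynomial of degree at most $2m+p$ in four variables. Its coefficients
are found in polynomial time from its values at nonnegative integers. Replacing
$\zeta$ and $\eta$ by $\partial/\partial z$ and $\partial/\partial w$, and setting
$z=w=0$, recovers (\ref{mcp}). Thus $D$ is the sum over $q,q'$ of $q!\,q'!$ times
the coefficient of $\zeta^q\eta^{q'}z^qw^{q'}$ in $\Psi$.

\subsection{The Case $\alpha r\ge2$}
Take $M=0$, $\Sigma=I$ and $t=1$. For small rational $m\times r$ matrices $V_i$,
put
\begin{align*}
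\Theta_i=V_iV_i^H,\qquad J_i=4\Theta_i(I-2\Theta_i)^{-1}.
\end{align*}
Then $J_i\succeq0$ has rank at most $r$, and $B_i=\frac12I+\Theta_i$. The moment
$D$ is a polynomial of degree at most $2m\alpha$ in the entries of the $V_i$ and
$V_i^H$. By the rounding and bivariate interpolation in Step 1 of
Appendix~\ref{appa}, now around $V_i=0$, the oracle evaluates (\ref{cum}) at
$\Theta_i=V_iV_i'$ for arbitrary rational $V_i$ and $V_i'$. That is, the $\Theta_i$
may be any rational matrices of rank at most $r$.

Replace each $\Theta_i$ by $s\Theta_i$ and interpolate in $s$. Since (\ref{cum}) is
homogeneous of degree $m\alpha$ in $(A,B_1,\dots,B_p)$, the coefficient of
$s^{m\alpha}$ is
\begin{align}\label{top}
\Big\langle\sum_{i=1}^p\sum_{q\ge1}\frac1q\tr(T\Theta_i)^q\Big\rangle.
\end{align}
We use (\ref{top}) to compute the permanent of a $0/1$ matrix $U$ of order $\nu$
with no zero row. By (C1), it suffices to do so in the following two cases.

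\emph{1) $\alpha=1$ and $r\ge2$.}
Let $m=2\nu$. For each nonzero position $e=(i,l)$ of $U$, take two samples with
matrices $\pm\Theta_e$, where $\Theta_e=E_{il}\oplus E_{il}$. Then $p\ge m$. By
Lemma~\ref{ldual} with $\alpha=1$, a sample with matrix $\Theta$ contributes the
operator $1+\partial_\Theta$. So (\ref{top}) equals
\begin{align*}
\prod_e\Big(1-\frac{\partial^2}{\partial\xi_e^2}\Big)\,
{\det}^2\Big[\sum_{e=(i,l)}\xi_eE_{il}\Big]\Big|_{\xi=0}=(-2)^\nu\per U.
\end{align*}
Indeed, a product of squares of distinct $\xi_e$ has coefficient one in the squared
determinant if the positions form a permutation, and coefficient zero otherwise.

\emph{2) $\alpha\ge2$ and $r\ge1$.}
Form a directed graph on $m=4\nu$ vertices, arranged in four layers of size $\nu$.
Join layer 1 to layer 2, and layer 3 to layer 4, by perfect matchings. Join layer 2
to layer 3 according to $U$, and join every vertex of layer 4 to every vertex of
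layer 1. Each vertex has either a unique entering arc or a unique leaving arc.

For $c=1,\dots,\alpha$, take $k_c$ samples with matrix $cE_{il}$ for every arc
$(i,l)$, and $k_c'$ samples with matrix $cE_{ii}$ for every vertex $i$. The series
in (\ref{top}) becomes
\begin{align*}
\Lambda=\sum_{q\ge1}\frac1q\Big(\sum_ck_cc^q\sum_{\text{arcs }(i,l)}\partial_{il}^q
+\sum_ck_c'c^q\sum_i\partial_{ii}^q\Big).
\end{align*}
Thus $\langle\Lambda\rangle$ is a polynomial of degree at most $m\alpha$ in the
$2\alpha$ multiplicities. Since $\alpha$ is fixed, interpolation from positive
integers, for which $p\ge m$, evaluates it at any rational multiplicities in
polynomial time.

The terms with $q>\alpha$ annihilate ${\det}^\alpha[W]$, and the matrix
$[c^q]_{c,q=1}^\alpha$ is invertible. For any rational $z$ we may therefore choose
the multiplicities so that $e^\Lambda$ acts on ${\det}^\alpha[W]$ as
$\prod_ie^{\partial_{ii}}\prod_{\text{arcs}}(1+\frac z2\partial_{il}^2)$. We obtain
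\begin{align}\label{pairs}
\sum_{\mathcal E}z^{|\mathcal E|}\times\Big(\text{coefficient of }
\prod_{(i,l)\in\mathcal E}W_{il}^2\text{ in }{\det}^\alpha[I+W]\Big),
\end{align}
where $\mathcal E$ runs over all sets of arcs.

A term of such a coefficient is an $\alpha$-tuple of permutations in which every
arc of $\mathcal E$ is used exactly twice and all other steps are fixed points.
Because of its unique entering or leaving arc, a vertex is moved by none of the
permutations or by exactly two. In the latter case both leave it along the same
arc, since no arc is used only once. Hence $\mathcal E$ is a union of disjoint
cycles, each assigned to one of the $\theta=\binom\alpha2$ pairs of permutations.
The signs cancel within each pair.

Consequently (\ref{pairs}) has degree at most $m$ in $z$, and its coefficient of
$z^m$ counts cycle covers with weight $\theta$ per cycle. A cycle cover consists of
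a permutation $\sigma$ supported by $U$ and an arbitrary permutation $\pi$ from
layer 4 to layer 1. Its cycles correspond to those of $\pi\sigma$. The coefficient
is therefore
\begin{align*}
\sum_\sigma\prod_iU_{i\sigma(i)}\sum_\pi\theta^{\operatorname{cycles}(\pi\sigma)}
=\theta(\theta+1)\cdots(\theta+\nu-1)\per U.
\end{align*}
As $\theta\ge1$, interpolation in $z$ yields $\per U$.
\hfill\IEEEQED

\end{document}
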